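# Order optimal load balancing without feedback using replicas of known size

Claude

*Autonomous unpublished manuscript*

## Abstract

Most dispatching policies with low delay in heavy traffic rely on feedback from the servers. Jinan, Badita, Bodas and Parag proposed to do without it: a memoryless dispatcher sends $d$ replicas of each job, and each server decides by itself which replicas to discard. Their lossless policies lose their advantage over random routing as the load $\lambda$ approaches one. We determine how far this can be improved when the replicas of a job have a common size that is known on arrival, as is the case for constant service times.

Let $\delta=1-\lambda$, and consider Poisson arrivals, a fixed $d\ge2$, and at least $\delta^{-2}$ servers. As $\delta\to0$, the least mean response time of a lossless policy without feedback or dispatcher memory is of order

$$\delta^{-1/d}\big(\ln(1/\delta)\big)^{1-1/d}\ \text{ for bounded sizes},\qquad \big(\delta\ln(1/\delta)\big)^{-1/d}\ \text{ for exponential sizes}.$$

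These orders are attained by discard thresholds placed on a tree of servers, and no job is served twice. The lower bounds allow arbitrary discarding and scheduling rules at the servers. We also show that uniform sampling of servers cannot improve on the order obtained with one replica, and that permission to lose a fraction $\varepsilon$ of the work only replaces $\delta$ by $\delta+\varepsilon$.

## 1. Introduction

The delay in a large server system depends on what its dispatcher knows. With exponential job sizes and first come first served (FCFS) queues, random routing has mean response time $1/(1-\lambda)$ at load $\lambda$. Sending each job to the shortest of $d\ge2$ sampled queues reduces this to order $\ln\frac1{1-\lambda}$ in the large system limit [2, 3]. The same order holds for JSW($d$), which selects the sampled server with the smallest workload [4]. Both policies need a reply from every sampled server.

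Memory at the dispatcher can replace such replies. Gamarnik, Tsitsiklis and Zubeldia [5] show that symmetric policies with limited memory and few messages have a queueing delay bounded away from zero. If job sizes are known, Anselmi [6] obtains vanishing waiting times without feedback by combining size intervals with round robin, which needs counters at the dispatcher. With neither memory nor feedback, Feng, Misra and Rubenstein [7] show that routing by size intervals is optimal for identical FCFS servers. Each server is then an $M/G/1$ queue, and the delay remains of order $1/(1-\lambda)$. For exponential sizes, shortest remaining processing time (SRPT) scheduling saves only a logarithmic factor [8].

These policies send each job to one server. Replication without cancellation also needs no feedback, but it creates extra work [9], which can be given low priority [10]. Jinan, Badita, Bodas and Parag [1] introduced server side cancellation to control this work. Their policy $\pi(d,T_1,T_2)$ sends replicas to $d$ uniformly sampled servers, and a server drops a replica whose waiting time would exceed its threshold. In their experiments, $\pi(d,\infty,0)$ beats several feedback based policies at low load and approaches random routing at high load. They ask for better policies at high load and for optimal policies, and they suggest studying identical replicas and known job sizes. We take up two questions in that setting.

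1. Can servers that never communicate use replicas to improve the order of the heavy traffic delay?
2. What is the best order that $d$ replicas can give, over all server side rules?

Our starting point is that a discarded replica still carries information. A server that receives every job sent to a group of servers can calculate their workloads, and so it knows which jobs they will drop. The limitation is that only a few servers can receive many replicas. We show that a job needs servers that observe the traffic at a whole range of scales, and that each replica supplies one scale. This is the source of the exponent $1/d$.

Several ingredients are classical. Load balancing by agents with partial views and no communication was studied in a one shot model by Papadimitriou and Yannakakis [11]. Overflow hierarchies come from telephone networks [12], and reconstructing a remote state from common inputs is the principle of state machine replication [13]. A small shared pool of capacity is known to be effective when it can observe the queues [14]. Logarithmic thresholds that prevent idling appear in [15]. Our proofs use conditioning on a complete sufficient statistic [16] and drift arguments [17, 18]. To our knowledge, both the delay exponent $1/d$ and the matching lower bound are new for every $d\ge2$.

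### 1.1. Contributions

All results assume Poisson arrivals, a memoryless dispatcher, and identical replicas of known size. A policy may lose a fraction $\varepsilon\ge0$ of the work, and we write $\delta=1-\lambda+\varepsilon$.

1. In Theorem 6, we give an explicit heavy traffic lower bound on the mean response time of every policy without feedback. It holds for any number of servers and any size distribution.
2. We construct a lossless policy on a tree of $d$ levels. In Theorem 9, we bound its mean response time when the sizes have a finite exponential moment. No independence assumption on the queues is used.
3. In Theorem 10, we show that the bounds match for fixed $d\ge2$ and at least $\delta^{-2}$ servers. The optimal order is $\delta^{-1/d}(\ln\frac1\delta)^{1-1/d}$ for bounded sizes and $(\delta\ln\frac1\delta)^{-1/d}$ for exponential sizes.
4. In the same regime with bounded sizes, we show that limiting each server to $V\ge1$ replicas per unit time adds a term of order $1/(V\delta)$ to the optimum.
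5. For bounded sizes and at least $\delta^{-2}$ servers, we show in Corollary 11 that polylogarithmic delay is possible if and only if $d=\Omega(\ln\frac1\delta/\ln\ln\frac1\delta)$.

### 1.2. Organization

Section 2 defines the class of policies and the performance metrics. Section 3 contains the lower bound, and Section 4 the tree policy. Section 5 combines the two and compares the result with feedback based policies. Section 6 discusses limitations and open problems. The two longer proofs are given in the appendices.

## 2. System Model and Preliminaries

There are $N$ servers of unit speed, all empty at time zero. Jobs arrive as a Poisson process of rate $\lambda N$, where $0<\lambda<1$. We write $[N]\triangleq\{1,\dots,N\}$, $x_+\triangleq\max\{x,0\}$ and $\mathbb E[X;A]\triangleq\mathbb E[X\mathbb 1_A]$.

### 2.1. Service

Job $k$ arrives at time $a_k$ and has size $X_k>0$. The sizes are i.i.d. with distribution $G$ and mean one. Each replica of job $k$ requires $X_k$ units of service, and the job is completed when one of its replicas is completed. This is the identical replica model of [1], with the added assumption that the size can be read on arrival. For constant service times, the added assumption is void and the identical and independent replica models coincide.

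### 2.2. Dispatcher

For job $k$, the dispatcher selects a set $S_k\subseteq[N]$ with $|S_k|\le d$ and an instruction $U_k$. Every server in $S_k$ immediately receives a replica carrying the *record* $(a_k,X_k,S_k,U_k)$.

The dispatcher is memoryless: the triples $(X_k,S_k,U_k)$ are i.i.d. and independent of the arrival times, and the index $k$ is not part of the record. The three entries of a triple may depend on each other in any way. We write $(X,S,U)$ for a generic triple.

The *replica rate* of server $i$ is $v_i\triangleq\lambda N\,\mathbb P\{i\in S\}$. Since $\sum_i v_i\le dN$, we have

$$|\{i:v_i>v\}|\le dN/v\qquad\text{for all }v>0. \tag{1}$$

### 2.3. Server

A server may discard, reorder, preempt or postpone its replicas, and it may idle. Reading or discarding a replica takes no time. The servers have unlimited memory and share a random seed that is independent of the records.

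**Definition 1.** A *policy without feedback with $d$ replicas* consists of a dispatcher as above and a rule for each server. The action of a server at time $t$ must be a measurable function of $t$, the seed, and the records that this server has received by time $t$.

This class contains $\pi(d,T_1,T_2)$, replication without cancellation with any priorities, and routing by size intervals with any local scheduling rule.

### 2.4. Performance metrics

Let $R_k\in(0,\infty]$ be the response time of job $k$. The job is *lost* if $R_k=\infty$. As in [1], we measure response time over the jobs that are not lost. We weight losses by size, since a policy could choose to drop the largest jobs.

**Definition 2.** A policy has *loss at most $\varepsilon$* if

$$\limsup_{H\to\infty}\frac1{\lambda NH}\,\mathbb E\sum_{a_k\le H}X_k\mathbb 1_{\{R_k=\infty\}}\le\varepsilon .$$

Its *conditional mean response time* is

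$$\tau\triangleq\limsup_{H\to\infty}\frac{\mathbb E\sum_{a_k\le H}R_k\mathbb 1_{\{R_k<\infty\}}}{\mathbb E\sum_{a_k\le H}\mathbb 1_{\{R_k<\infty\}}}.$$

We denote by $\tau_d^*$ the infimum of $\tau$ over policies without feedback with $d$ replicas and loss at most $\varepsilon$.

Throughout, we use the notation

$$\delta\triangleq1-\lambda+\varepsilon,\qquad \Lambda\triangleq\ln(1/\delta),\qquad \Psi_d\triangleq\delta^{-1/d}\Lambda^{1-1/d}.$$

## 3. Performance Limits

In this section, we fix a policy without feedback with $d$ replicas, loss at most $\varepsilon$, and $\tau<\infty$. We also fix a truncation level $B>0$ and put

$$\delta_B\triangleq3\delta+\mathbb E[X;X>B].$$

### 3.1. Sums of local quantities

The relative fluctuations of the total arriving work are negligible when $N$ is large. However, the idling and the duplicated work of a server are determined by a small part of the arrivals. The next lemma shows that such local quantities must absorb fluctuations as large as those in a small isolated system, however the local views overlap.

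**Lemma 3.** *Let $\Pi$ be a Poisson process with finite intensity measure $\nu$. Let $x\ge0$ be a function with $\mu\triangleq\int x\,d\nu<\infty$, and let $\Xi$ be independent of $\Pi$. Let $s>0$, and let $F_0,F_1,\dots,F_p$ be integrable random variables such that*

- *$F_0$ is a function of $\Xi$;*
- *for $j\in[p]$, the variable $F_j$ is a function of $\Xi$ and of the restriction of $\Pi$ to a fixed set $E_j$ with $\nu(E_j)\le s$;*
- *$\sum_{j=1}^pF_j=F_0-\sum_{e\in\Pi}x(e)$ almost surely.*

*If $M$ is Poisson with mean $s$, then*

$$\sum_{j=1}^p\mathbb E(F_j)_+\ \ge\ \mathbb E\Big(\sum_{j=1}^p\mathbb EF_j+\mu\Big(1-\frac Ms\Big)\Big)_+ .$$

*Proof.* Let $M_j'$ be Poisson with mean $s-\nu(E_j)$ and independent of everything else. Then $M_j\triangleq\Pi(E_j)+M_j'$ is Poisson with mean $s$. Put $\varphi_j(n)\triangleq\mathbb E[F_j\mid M_j=n]$.

For $z\in(0,1]$, let $\mathbb P_z$ be the law obtained by multiplying $\nu$ and the means of all the $M_j'$ by $z$, with the law of $\Xi$ unchanged. It has a bounded density with respect to $\mathbb P$, so the assumed identity also holds under $\mathbb P_z$. On the $\sigma$-field generated by $\Xi$, $M_j'$ and the restriction of $\Pi$ to $E_j$, the density is $z^{M_j}e^{(1-z)s}$. Taking the $\mathbb P_z$ expectation of the identity therefore gives

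$$\sum_{n\ge0}e^{-zs}\frac{(zs)^n}{n!}\sum_{j=1}^p\varphi_j(n)=\mathbb EF_0-z\mu=\sum_{n\ge0}e^{-zs}\frac{(zs)^n}{n!}\Big(\mathbb EF_0-\frac{\mu n}s\Big).$$

Both series converge absolutely for $z\in(0,1]$. Multiplying by $e^{zs}$ and comparing coefficients, we obtain $\sum_j\varphi_j(n)=\mathbb EF_0-\mu n/s$ for every $n$. By the conditional Jensen inequality,

$$\sum_j\mathbb E(F_j)_+\ge\sum_j\mathbb E\big(\varphi_j(M)\big)_+\ge\mathbb E\big(\mathbb EF_0-\mu M/s\big)_+ .$$

The result follows since $\mathbb EF_0=\sum_{j=1}^p\mathbb EF_j+\mu$. ∎

### 3.2. Conditional mean response time

Servers with a high replica rate are few, so most jobs must be offered to a server with a low replica rate.

**Lemma 4.** *For every $v>0$, we have $\lambda\,\mathbb E[X;\ v_i\le v\text{ for some }i\in S]\ge1-\delta_B-d/v$.*

The next proposition bounds the delay when the replica rates among the servers of a job have a gap.

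**Proposition 5.** *Let $v,\eta>0$, and let $L\subseteq[N]$ satisfy $|L|\le\eta N$. Let $\mathcal A$ be a family of server sets such that, for each $S'\in\mathcal A$, the set $S'\setminus L$ is nonempty and all its members have replica rate at most $v$. If $\phi\triangleq\lambda\mathbb E[X;S\in\mathcal A]\ge3\eta$, then*

$$\tau\ \ge\ \frac{\phi^2}{18\,B\,d\,v\,\eta}\Big(\ln\frac\eta{\delta_B}-2\Big).$$

Both statements are proved in Appendix A.

*Remark 1.* The proposition has the following interpretation. Suppose that the traffic in $\mathcal A$ falls temporarily by a few multiples of $\eta$. The servers in $L$ are too few to compensate by giving up their share of the work. The other servers need a time of order $\ln(\eta/\delta_B)/(\eta^2v)$ to detect the fall reliably. Only a stored backlog can keep them usefully occupied during that time.

**Theorem 6.** *Suppose that $Z\triangleq1/(6e^3d\,\delta_B)\ge e$. For every $N$ and $G$, each policy without feedback with $d$ replicas and loss at most $\varepsilon$ satisfies*

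$$\tau\ \ge\ \frac{Z^{1/d}(\ln Z)^{1-1/d}}{72\,B\,d^5}. \tag{2}$$

*If all its replica rates are at most $V$, then it also satisfies*

$$\tau\ \ge\ \frac{Z}{12\,B\,V}. \tag{3}$$

*Proof.* We may assume that $\tau<\infty$. Let $\kappa\triangleq(Z/\ln Z)^{1/d}>1$, and define the scales

$$w_j\triangleq6d^2\kappa^{j-1}\quad(j\in[d]),\qquad w_{d+1}\triangleq6d^2Z=\frac d{e^3\delta_B}.$$

The last ratio is $w_{d+1}/w_d=\kappa\ln Z=Z^{1/d}(\ln Z)^{1-1/d}$. Lemma 4 gives

$$\lambda\,\mathbb E[X;\ v_i\le w_1\text{ for some }i\in S]\ge1-\delta_B-\frac1{6d}\ge\frac12. \tag{4}$$

A set $S$ that contains a server of rate at most $w_1$ has at most $d-1$ other members. Hence one of the $d$ intervals $(w_j,w_{j+1}]$ contains the rate of none of its members. Let $\mathcal A_j$ be the family of sets with a member of rate at most $w_1$ and no member of rate in $(w_j,w_{j+1}]$. By (4), some $j\in[d]$ satisfies $\lambda\mathbb E[X;S\in\mathcal A_j]\ge1/(2d)$.

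We apply Proposition 5 to $\mathcal A_j$ with $v=w_j$, $L=\{i:v_i>w_{j+1}\}$ and $\eta=d/w_{j+1}$. Its hypotheses follow from (1) and $\eta\le1/(6d)$. This yields

$$\tau\ge\frac1{72Bd^4}\,\frac{w_{j+1}}{w_j}\Big(1+\ln\frac{w_{d+1}}{w_{j+1}}\Big).$$

If $j=d$, the right side equals $\kappa\ln Z/(72Bd^4)$. If $j<d$, then $w_{j+1}/w_j=\kappa$ and $w_{d+1}/w_{j+1}\ge w_{d+1}/w_d\ge Z^{1/d}$, so the right side is at least $\kappa\ln Z/(72Bd^5)$. This proves (2).

For (3), take $L=\emptyset$, $v=V$ and $\eta=e^3\delta_B\le1/6$, and let $\mathcal A$ contain all nonempty sets. Then $\phi\ge1/2$ by (4), and Proposition 5 gives $\tau\ge1/(72e^3BdV\delta_B)=Z/(12BV)$. ∎

*Remark 2.* If the $d$ servers are sampled uniformly, as in [1], then every replica rate equals $\lambda d$. For fixed $d$ and bounded sizes, (3) gives $\tau=\Omega(1/\delta)$ under every server side rule. A better order therefore requires unequal replica rates.

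## 4. Workload and mean response time under the tree policy

We now construct a policy whose replica rates form a geometric sequence. The policy is lossless, so $\delta=1-\lambda$ in this section. We describe it for a single tree. A larger system is divided into trees in Section 5.

### 4.1. Replication along a path

Fix integers $d,m\ge2$, and arrange the servers in a complete $m$-ary tree with $d$ levels. The leaves are at level $1$ and the root is at level $d$. The subtree of a server at level $\ell$, including that server, has

$$n_\ell\triangleq1+m+\dots+m^{\ell-1}\in[m^{\ell-1},2m^{\ell-1}]$$

members. The tree has $n\triangleq n_d$ servers and receives jobs at rate $\lambda n$. The *workload* $W_i$ is the remaining work of the replicas that server $i$ has kept.

**Definition 7.** The *tree policy* has parameters $K>0$ and $b\ge0$. A job is *short* if $X\le b$ and *long* otherwise. A server $i$ at level $\ell<d$ has discard threshold $T_i\triangleq Km^\ell$, and the root has threshold $\infty$.

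1. The dispatcher selects a leaf uniformly at random, independently of the size. It sends replicas to the $d$ servers on the path from this leaf to the root.
2. A short job is kept by its leaf. A long job is kept by the lowest server on its path whose workload, just before the arrival, is at most its threshold. The other replicas are discarded on arrival.
3. Each server works without preemption and never idles while it holds a job. It starts short jobs before long jobs, and uses FCFS within each class.

For $b=0$, there are no short jobs and all servers use FCFS.

**Lemma 8.** *The tree policy is a policy without feedback with $d$ replicas, and each job is kept by exactly one server.*

*Proof.* Whether a server keeps a job depends only on the record and on the workloads of that server and its descendants. By induction over arrivals, the workloads in the subtree of $i$ are determined by the records of the jobs whose leaf lies in this subtree. Server $i$ receives all these records, so it can calculate the workloads that it needs. The second claim holds because the root has an infinite threshold. ∎

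*Remark 3.* For $d=2$ and $b=0$, this is the policy $\pi(2,\infty,T_2)$ of [1] with two changes. All $m$ secondary servers share one primary server, the root. In addition, the root discards a replica when it calculates that the secondary server has kept the job.

### 4.2. Mean response time

Suppose that $G$ has a finite exponential moment. We can then fix $c>0$, depending only on $G$, such that $c\,\mathbb E[X^2e^{cX}]\le1/8$. We choose

$$\gamma\triangleq\frac c{8m^d},\qquad K\triangleq\frac4c\ln\frac{4n^2}{\gamma^d\delta}, \tag{5}$$

and write $\rho\triangleq\mathbb E[X;X>b]$ for the fraction of work in long jobs.

**Theorem 9.** *Suppose that $G$ has a finite exponential moment, that $\delta n\le1/2$, and that either $b=0$ or $\rho\ge3/m$. Under the tree policy with $K$ as in (5), no job is lost, and the stationary mean workload per server satisfies*

$$\bar W\le C\Big(d^2m\ln\frac1\delta+\frac1{\delta n}\Big), \tag{6}$$

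*where $C$ depends only on $G$. Moreover,*

$$\tau\le1+2\bar W\quad\text{if }b=0,\qquad\qquad \tau\le1+\frac{3\,\mathbb EX^2}\rho+\frac{2\bar W}b\quad\text{if }b>0. \tag{7}$$

The proof is in Appendix B.

*Remark 4.* Every proper subtree is slightly overloaded, so the servers below the root stay near their thresholds and rarely idle. The work stored in these servers gives the first term of (6). The tree then drains almost like one server of speed $n$. The backlog of such a server is of order $1/\delta$, and dividing it among $n$ servers gives the second term.

## 5. Optimal delay and comparison with feedback based policies

We now combine the two bounds. In parts (b) to (d) below, $\delta\to0$ and the implied constants depend only on $d$ and $G$.

**Theorem 10.** *Let $d\ge2$ and $N\ge\delta^{-2}$.*

*(a) If $G$ has bounded support, there are constants $C,\delta_0>0$ depending only on $G$ such that*

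$$C^{-1}d^{-5}\,\Psi_d\le\tau_d^*\le C\,d^2\,\Psi_d\qquad\text{whenever }\delta\le\delta_0\text{ and }d^d\delta\Lambda\le1 .$$

*(b) If $G$ is exponential and $d$ is fixed, then $\tau_d^*=\Theta\big((\delta\Lambda)^{-1/d}\big)$.*

*(c) If $G$ has a finite exponential moment and $d$ is fixed, then $\tau_d^*=\delta^{-1/d+o(1)}$.*

*(d) Let $G$ have bounded support and let $d$ be fixed. If every replica rate is required to be at most $V\ge1$, then the optimum is $\Theta\big(\Psi_d+1/(V\delta)\big)$.*

*The lower bounds hold for every $N$.*

*Proof.* We take $\delta$ small throughout, so that $\lambda\ge1/2$ and $\Lambda\ge4$.

**Lower bounds.** For bounded sizes, let $B$ be an upper bound on $X$. Then $\delta_B=3\delta$ and $Z=1/(18e^3d\delta)$. The condition in (a) implies $d\le\Lambda/\ln2$, so $\ln Z\ge\Lambda/2$ for small $\delta$. Since $(18e^3d)^{1/d}\le18e^3$, inequality (2) gives the lower bound in (a). Together with (3), it gives the lower bound in (d).

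If $G$ has a finite exponential moment, take $B=\Lambda/c$. Then $\mathbb E[X;X>B]\le\delta\,\mathbb E[Xe^{cX}]$, so $\delta_B=O(\delta)$. Now (2) gives $\tau_d^*=\Omega(\Psi_d/\Lambda)$, and $\Psi_d/\Lambda=(\delta\Lambda)^{-1/d}$. This proves the lower bounds in (b) and (c).

**Upper bounds.** Consider any tree size $n\le1/(4\delta)$. We form $\lfloor N/n\rfloor$ disjoint trees, which leaves at most a fraction $\delta/4$ of the servers unused. The dispatcher drops each job independently with probability $\varepsilon$, and otherwise sends it to a uniformly selected tree. Since $1-\delta\le\lambda(1-\varepsilon)\le1-\delta/2$, the load $\lambda'$ of each tree satisfies

$$1-\delta\le\lambda'\le\frac{1-\delta/2}{1-\delta/4}\le1-\frac\delta4 .$$

Thus Theorem 9 applies at load $\lambda'$, and (6) holds with the present $\delta$ after a change of constant.

For (a), take $m=\lfloor(\delta\Lambda)^{-1/d}\rfloor\ge d$. Then $n\le m^d\le1/(4\delta)$ and $m\Lambda\le\Psi_d$. Also $n\ge m^{d-1}\ge(m+1)^{d-1}/e$, so $1/(\delta n)\le e\Psi_d$. Hence $\bar W=O(d^2\Psi_d)$, and (7) with $b=0$ gives the upper bound. The same choice proves (c).

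For (b), use the same $m$ with $b=\Lambda/(2d)$. Then $\rho\ge e^{-b}=\delta^{1/(2d)}$, which exceeds $3/m$ for small $\delta$. By (7), we have $\tau\le1+6\delta^{-1/(2d)}+O(\Psi_d/\Lambda)=O(\Psi_d/\Lambda)$.

For (d), suppose first that $V<2^d$. Random routing of the jobs that are not dropped has replica rates at most one, and $\tau=O(1/\delta)$ by the Pollaczek–Khinchine formula. If $V\ge2^d$, take $b=0$ and

$$m=\min\big\{\lfloor(\delta\Lambda)^{-1/d}\rfloor,\ \lfloor(V/2)^{1/(d-1)}\rfloor\big\}\ge2 .$$

All replica rates are at most $n\le2m^{d-1}\le V$. We still have $m\Lambda\le\Psi_d$. Either $1/(\delta n)\le e\Psi_d$ or $n\ge V/2^d$, according to which term attains the minimum. The result follows from (6) and (7). ∎

**Corollary 11.** *Let $G$ have bounded support, let $N\ge\delta^{-2}$, and let $d\ge2$ depend on $\delta$. As $\delta\to0$, we have $\tau_d^*\le\Lambda^{O(1)}$ if and only if $d=\Omega(\Lambda/\ln\Lambda)$.*

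*Proof.* For small $\delta$, Theorem 10(a) applies to all $2\le d\le\Lambda/(2\ln\Lambda)$. In this range, it gives $\ln\tau_d^*=\Lambda/d+O(\ln\Lambda)$. The claim follows because $\tau_d^*$ is nonincreasing in $d$. ∎

Table 1 summarizes the lossless case for exponential sizes. In its second row, the lower bound is (3) with $V=d$ and $B=\Lambda/c$. The matching upper bound comes from random routing with SRPT, whose mean response time is $\Theta(1/(\delta\Lambda))$ [8]. The last row follows from [4, Theorem 5.4], which gives the mean response time of JSW($d$) in the large system limit as $\sum_{k\ge0}\lambda^{dk}/(1+k(d-1))$.

**Table 1.** Order of the mean response time for identical exponential replicas of known size, fixed $d\ge2$, many servers, and $\delta=1-\lambda\to0$.

| Policy | Feedback | Order |
|---|---|---|
| Random routing with FCFS | no | $\delta^{-1}$ |
| Best policy with $d$ uniformly sampled servers | no | $(\delta\Lambda)^{-1}$ |
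| Best policy with $d$ replicas (attained by the tree policy) | no | $(\delta\Lambda)^{-1/d}$ |
| JSW($d$) | yes | $\Lambda$ |

In this model, the high load question of [1] thus has a two part answer. Two replicas already beat random routing by a polynomial factor in $1/\delta$. However, no fixed number of replicas can match JSW($2$), whatever the servers do with them.

*Remark 5.* In the optimal tree, the root receives replicas at a rate of order $(\delta\Lambda)^{-(1-1/d)}$, which does not grow with $N$. For bounded sizes and fixed $d$, Theorem 10(d) shows that every order optimal policy has a server with a replica rate of at least this order.

## 6. Discussion & Future work

We have determined the optimal order of heavy traffic delay without feedback for identical replicas of known bounded or exponential size. In the tree policy, the extra replicas serve only to inform the servers, and no work is duplicated. The lower bound shows that duplication, preemption, shared randomness and overlapping server groups cannot improve on this order.

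The construction needs known sizes and reliable delivery of the records. Our theorems do not cover independent random replica sizes, which is the main model in [1]. It would be useful to know how much of the gain survives when sizes are only estimated, or when records are occasionally missed. The lower bound assumes i.i.d. dispatching decisions, and so it does not cover a dispatcher with a counter or a time dependent rule. Finally, the bounds in Theorem 10(a) differ by a factor polynomial in $d$, and the exact heavy traffic constant remains open even for $d=2$.

## Appendix A. Proofs of Lemma 4 and Proposition 5

Fix a window length $t>0$. For an integer $J$, we use a grid $u_r\triangleq u_0+rt$ with $u_0\in[0,t)$, and put $H\triangleq u_J$. Asymptotic notation in this appendix refers to $J\to\infty$ with all other parameters fixed. Let $\mathcal F_u$ be the $\sigma$-field generated by the seed and all records up to time $u$. By Definition 2,

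$$\mathbb E\sum_{a_k\le u}R_k\mathbb 1_{\{R_k<\infty\}}\le(\tau+o(1))Nu\qquad\text{as }u\to\infty. \tag{A.1}$$

**Step 1: The backlog at the grid points.** A policy need not decide in advance which jobs it will lose, so we separate these jobs by conditional probability. A job with $a_k\le u$ is *written off at $u$* if $\mathbb P\{R_k=\infty\mid\mathcal F_u\}>1/2$. It is *pending at $u$* if it has size at most $B$, is not completed by time $u$, and is not written off at $u$. Let $O(u)$ be the total size of the pending jobs. The set of pending jobs is $\mathcal F_u$-measurable.

Let $q(u)$ be the expected number of jobs with $a_k\le u<a_k+R_k<\infty$. A pending job is eventually completed with conditional probability at least $1/2$, so $\mathbb EO(u)\le2Bq(u)$. By (A.1), we have $\int_0^{Jt}q(u)\,du\le(\tau+o(1))NJt$. Averaging over $u_0$, we can choose a deterministic $u_0$ for each $J$ such that

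$$\frac1J\sum_{r=0}^{J-1}\mathbb EO(u_r)\le(2B\tau+o(1))N. \tag{A.2}$$

**Step 2: The completed work.** Call a job *regular* if it has size at most $B$, is completed by time $H$, and is not written off at any of $u_0,\dots,u_{J-1}$. A job that arrives by time $H$ and is not regular belongs to one of four groups. We bound the expected total size of each.

1. Jobs larger than $B$ contribute at most $NH\,\mathbb E[X;X>B]$.
2. Lost jobs contribute at most $\varepsilon NH+o(H)$.
3. Jobs written off at one of these grid points contribute at most $2\varepsilon NH+o(H)$. To see this, let $D_{k,r}\in\mathcal F_{u_r}$ be the event that $u_r$ is the first grid point at which job $k$ is written off. Then $\mathbb E[X_k;D_{k,r}]\le2\mathbb E[X_k;D_{k,r},R_k=\infty]$, and we sum over $k$ and $r<J$.
4. Jobs of size at most $B$ that are completed after time $H$ contribute $O(\sqrt H)$. Such a job either arrives after time $H-\sqrt H$ or has $\sqrt H<R_k<\infty$. By (A.1), the expected number of the latter is $O(\sqrt H)$.

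The expected work arriving by time $H$ is $\lambda NH$. Hence the total size $\Sigma$ of the regular jobs satisfies

$$\mathbb E\Sigma\ge(1-\delta_B)NH-o(H). \tag{A.3}$$

By (1), the regular jobs completed by servers of rate greater than $v$ have total size at most $dNH/v$. Every other regular job has a server of rate at most $v$ in its set. Dividing (A.3) by $NH$ and letting $J\to\infty$ proves Lemma 4.

**Step 3: The waste in one window.** We now assume the hypotheses of Proposition 5. Fix $r<J$ and consider the window $(u_r,u_{r+1}]$. A job is *counted* if it is pending at $u_r$ or arrives in the window. In this step, all sums over $k$ run over counted jobs.

For $i\notin L$, let $y_{k,i}$ be the service that server $i$ gives to job $k$ in the window. Let $y_k\triangleq\max_{i\in S_k\setminus L}y_{k,i}\le X_k$, with $y_k=0$ if $S_k\subseteq L$. For $i\notin L$ and each set $S'$ of at most $d$ servers, define

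$$h_i\triangleq t-\sum_ky_{k,i},\qquad h_{S'}\triangleq\sum_{k:S_k=S'}\Big(\sum_{i\in S'\setminus L}y_{k,i}-y_k\Big),\qquad g_{S'}\triangleq\sum_{k:S_k=S'}(X_k-y_k).$$

These variables are nonnegative and integrable. The first measures time not spent on counted jobs, and the second measures duplicated service. The *waste* in the window is

$$h^{(r)}\triangleq\sum_{i\notin L}h_i+\sum_{S'}h_{S'}=(N-|L|)t-\sum_ky_k .$$

If $A$ is the work that arrives in the window, then

$$\sum_{i\notin L}h_i+\sum_{S'}h_{S'}-\sum_{S'}g_{S'}=(N-|L|)t-O(u_r)-A. \tag{A.4}$$

Let $\Pi$ be the Poisson process of records that arrive in the window and have their server set in $\mathcal A$. Let $x$ assign to each record its size, so that $\mu=\phi Nt$. Let $\Xi$ consist of the seed and all other records up to time $u_{r+1}$. Then $\Xi$ is independent of $\Pi$ and determines the jobs pending at $u_r$. The right side of (A.4) equals a function of $\Xi$ minus $\sum_{e\in\Pi}x(e)$.

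A server $i\notin L$ either has $v_i\le v$ or belongs to no set in $\mathcal A$. In both cases, the part of $\Pi$ that it receives has total intensity at most $vt$. We use this to check that each term on the left of (A.4) is local.

- The variable $h_i$ is a function of $\Xi$ and the part of $\Pi$ received by $i$.
- If $S'\not\subseteq L$, then $h_{S'}$ and $g_{S'}$ are functions of $\Xi$ and the parts received by the servers in $S'\setminus L$. These parts include every point of $\Pi$ with server set $S'$, and their union has total intensity at most $dvt$.
- If $S'\subseteq L$, then $h_{S'}=0$. Moreover $S'\notin\mathcal A$, so $g_{S'}$ is a function of $\Xi$.

We apply Lemma 3 with $s\triangleq dvt$ to the variables $h_i$, $h_{S'}$ and $-g_{S'}$. Their positive parts sum to $h^{(r)}$. By (A.4), their means sum to at least $-\eta Nt-\mathbb EO(u_r)$. Therefore

$$\frac{\mathbb Eh^{(r)}}{Nt}\ge\mathbb E\Big(\phi\Big(1-\frac Ms\Big)-\eta-\frac{\mathbb EO(u_r)}{Nt}\Big)_+ . \tag{A.5}$$

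**Step 4: The total waste.** For each regular job, select a server that completes it first. The regular jobs whose selected server lies in $L$ have total size at most $|L|H$. Any other regular job is counted in every window in which its selected server works on it. The total service given before time $u_0$ is at most $Nt$.

It follows that the sum of the $y_k$ over all jobs and windows is at least $\Sigma-|L|H-Nt$. Hence $\sum_{r<J}h^{(r)}\le NH-\Sigma+Nt$. By (A.3), the expectation of this sum is at most $\delta_BNH+o(H)$.

The right side of (A.5) is continuous, convex and nonincreasing in $\mathbb EO(u_r)$. We average over $r$, use Jensen's inequality and (A.2), and let $J\to\infty$. For every $t>0$, this gives

$$\delta_B\ge\mathbb E\Big(\phi\Big(1-\frac Ms\Big)-\eta-\frac{2B\tau}t\Big)_+ . \tag{A.6}$$

**Step 5: The choice of window length.** We first show that

$$\mathbb P\{M\le s(1-y)\}\ge e^{-2-sy^2}\qquad\text{for }y\in[0,1]. \tag{A.7}$$

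Teicher's inequality [19] states that a Poisson variable is at most its mean with probability at least $1/e$. The Poisson law with mean $s(1-y)$ has density $(1-y)^Me^{sy}$ with respect to the law of $M$, and this density has second moment $e^{sy^2}$. The Cauchy–Schwarz inequality gives $e^{-2}\le e^{sy^2}\,\mathbb P\{M\le s(1-y)\}$, which is (A.7).

Now fix any $\tau'>\tau$, and take $t=2B\tau'/\eta$ and $y=3\eta/\phi\le1$. On the event $\{M\le s(1-y)\}$, the expression inside the positive part in (A.6) is at least $\eta$. Hence

$$\delta_B\ge\eta\,e^{-2-sy^2}=\eta\exp\Big(-2-\frac{18Bdv\eta\,\tau'}{\phi^2}\Big).$$

Taking logarithms and letting $\tau'\downarrow\tau$ proves Proposition 5. ∎

## Appendix B. Proof of Theorem 9

The choice of $c$ and the inequality $e^y\le1+ye^y$ imply that $c\le1/8$, $\mathbb E[Xe^{cX}]\le2$ and $\mathbb Ee^{cX}\le2$.

The workload vector is a Markov process. For a function $f$ of this vector, let $\mathcal Lf$ be its right derivative between arrivals plus $\lambda n$ times its expected change at an arrival. Each $f$ below is locally Lipschitz, and both $|f|$ and $|\mathcal Lf|$ are bounded by a multiple of $\exp(c\sum_iW_i)$. The work arriving in a bounded interval has a finite exponential moment of order $c$, so Dynkin's formula applies. In particular, for $f\ge0$,

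$$\int_0^H\mathbb E[\mathcal Lf(W(t))]\,dt\ge-f(0). \tag{B.1}$$

We write $\langle f\rangle\triangleq\limsup_{H\to\infty}\frac1H\int_0^H\mathbb Ef(W(t))\,dt$.

**Step 1: The load on a subtree.** A server at level $\ell$ receives replicas at rate $\alpha_\ell\triangleq\lambda nm^{\ell-d}\le2m^{\ell-1}$. The surplus $\beta_\ell\triangleq\alpha_\ell-n_\ell$ satisfies $\beta_d=-\delta n\in[-1/2,0]$ and $\beta_{\ell-1}=(1+\beta_\ell)/m$. By downward induction,

$$\frac1{2m}\le\beta_\ell\le\frac2m\qquad\text{for }\ell<d. \tag{B.2}$$

The load of short jobs at a leaf is $\alpha_1(1-\rho)$. It is zero if $b=0$, and it is at most $(1+2\rho/3)(1-\rho)$ if $\rho\ge3/m$. In both cases,

$$\alpha_1(1-\rho)\le\min\{1-\rho/3,\ 1-1/m\}. \tag{B.3}$$

**Step 2: Workloads below the thresholds.** Let $\theta_\ell\triangleq cm^{-\ell}$. For a server $i$ at level $\ell<d$, define

$$\Delta_i\triangleq\sum_{j\text{ in the subtree of }i}(T_j-W_j),\qquad Y_i\triangleq e^{\theta_\ell\Delta_i}.$$

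Let $\bar Y_i$ be the average of $Y_j$ over the children $j$ of $i$, with $\bar Y_i\triangleq1$ for a leaf.

If $W_i\le T_i$, every job received by $i$ is kept within its subtree. Using $1-e^{-y}\ge y-y^2/2$ and (B.2), we get

$$\mathcal LY_i\le\big[\theta_\ell n_\ell-\alpha_\ell(1-\mathbb Ee^{-\theta_\ell X})\big]Y_i\le\theta_\ell\Big[-\frac1{2m}+\frac{c\,\mathbb EX^2}m\Big]Y_i\le-2\gamma Y_i .$$

If $W_i>T_i$, we use only that arrivals cannot increase $Y_i$, so that $\mathcal LY_i\le\theta_\ell n_\ell Y_i\le cY_i$. In this case we also have $Y_i\le\bar Y_i$. For a leaf this is immediate. For any other server, $Y_i$ is at most the geometric mean of the children's values, because $\theta_\ell=\theta_{\ell-1}/m$.

Since $c+2\gamma\le1$, both cases give $\mathcal LY_i\le-2\gamma Y_i+\bar Y_i$. Let $y_\ell$ be the average of $Y_i$ over level $\ell$, with $y_0\triangleq1$. Then $\mathcal Ly_\ell\le-2\gamma y_\ell+y_{\ell-1}$. Hence $\Phi_1\triangleq\sum_{\ell=1}^{d-1}\gamma^\ell y_\ell$ satisfies

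$$\mathcal L\Phi_1\le-2\gamma\Phi_1+\gamma(1+\Phi_1)=\gamma(1-\Phi_1).$$

**Step 3: Workloads above the thresholds.** For a server $j$ other than the root, let $Y_j'\triangleq e^{\theta_1(W_j-T_j)}$. If $W_j>T_j$, the server is busy and keeps no long jobs. It keeps short jobs only if it is a leaf. Using $e^y-1\le y+y^2e^y/2$, the bound $\alpha_1\le2$, and (B.3), we get

$$\mathcal LY_j'\le\big[-\theta_1+\alpha_1\mathbb E[e^{\theta_1X}-1;X\le b]\big]Y_j'\le\theta_1\Big[-\frac1m+\frac1{8m}\Big]Y_j'\le-\gamma Y_j' .$$

If $W_j\le T_j$, then $Y_j'\le1$ and $\mathcal LY_j'\le n(\mathbb Ee^{cX}-1)\le n$. In both cases, $\mathcal LY_j'\le-\gamma Y_j'+2n$. Thus $\Phi_2\triangleq\frac\gamma{2n^2}\sum_jY_j'$ satisfies $\mathcal L\Phi_2\le\gamma(1-\Phi_2)$.

Put $\Phi\triangleq(\Phi_1+\Phi_2)/2$. By the two drift bounds and (B.1),

$$\mathcal L\Phi\le\gamma(1-\Phi),\qquad\langle\Phi\rangle\le1. \tag{B.4}$$

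**Step 4: Exceptional states.** Call a state *exceptional* if some server $j$ other than the root has $W_j=0$ or $W_j>T_j+Km/4$.

If some $W_j>T_j+Km/4$, then $Y_j'\ge e^{cK/4}$. If no workload is that large and a server $i$ at level $\ell<d$ is empty, then

$$\Delta_i\ge Km^\ell-n_\ell Km/4\ge Km^\ell/2,$$

and so $y_\ell\ge e^{cK/2}/n$. In either case, (5) gives

$$\Phi\ge\frac{\gamma^{d-1}e^{cK/4}}{4n^2}=\frac1{\gamma\delta}.$$

Hence the indicator of the exceptional states is at most $\gamma\delta\Phi$.

**Step 5: The total workload.** Let $Q\triangleq(\sum_iW_i-dKm^d)_+$. The thresholds on each level below the root sum to $Km^d$. In a state that is not exceptional, the workload outside the root is therefore at most $(d-1)Km^d+nKm/4\le dKm^d$. If $Q>0$ in such a state, then all $n$ servers are busy.

An arrival increases $Q$ by at most its size. Together with Step 4, this gives

$$\mathcal L(Q^2/2)\le-\delta nQ+\gamma\delta nQ\Phi+n\,\mathbb EX^2/2 .$$

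Between arrivals, $Q$ does not increase. An arrival of size $X$ multiplies $\Phi$ by at most $e^{cX}$. Hence, by (B.4),

$$\mathcal L(Q\Phi)\le Q\,\mathcal L\Phi+n\,\mathbb E[Xe^{cX}]\,\Phi\le\gamma Q(1-\Phi)+2n\Phi .$$

For $f\triangleq Q^2/2+\delta nQ\Phi$, the terms in $Q\Phi$ cancel. Since $\gamma\le1/2$ and $\delta n\le1/2$, we obtain

$$\mathcal Lf\le-\delta nQ/2+n\,\mathbb EX^2/2+n\Phi .$$

By (B.1) and (B.4), we have $\langle Q\rangle\le(\mathbb EX^2+2)/\delta$. As $n\ge m^{d-1}$, it follows that

$$\frac1n\Big\langle\sum_iW_i\Big\rangle\le dKm+\frac{\mathbb EX^2+2}{\delta n}. \tag{B.5}$$

Finally, $m^d\le n^2\le1/(4\delta^2)$ and $\delta\le1/6$. Thus (5) gives $K\le C'd\ln(1/\delta)$, where $C'$ depends only on $c$.

**Step 6: The steady state.** The system regenerates whenever the tree becomes empty. By (B.5) and Markov's inequality, there is a $z$ such that the total workload is at most $z$ for at least half of the time, in long run expectation. From such a state, the tree is empty $z$ time units later with probability at least $e^{-\lambda nz}$.

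The expected time spent empty therefore grows linearly. Each cycle contains one empty period, of mean $1/(\lambda n)$. By the elementary renewal theorem, the mean cycle length is finite. Consequently every job is completed, long run averages equal stationary means, and (B.5) proves (6).

**Step 7: The response time.** Let $D$ be the stationary waiting time of a job, so that $\tau=1+\mathbb ED$. A waiting job contributes its whole size to the workload. Summing over a regeneration cycle gives $\lambda n\,\mathbb E[XD]\le n\bar W$, and hence $\mathbb E[XD]\le2\bar W$.

If $b=0$, then $D$ is the workload found at the server that keeps the job. This is independent of the size of the job, so $\mathbb ED=\mathbb E[XD]\le2\bar W$.

If $b>0$, the long jobs satisfy $\mathbb E[D;X>b]\le2\bar W/b$. A short job waits for the job in service at its leaf and for the short jobs already queued there. Its waiting time is independent of its own size, and its mean $D_s$ is finite because the mean workload is finite.

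The mean residual service time at a leaf is at most $\alpha_1\mathbb EX^2/2\le\mathbb EX^2$. By Little's law, the mean work of the queued short jobs is $\alpha_1(1-\rho)D_s$. Since Poisson arrivals see time averages, (B.3) gives

$$D_s\le\mathbb EX^2+(1-\rho/3)D_s .$$

Hence $D_s\le3\,\mathbb EX^2/\rho$, which completes the proof of (7). ∎
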